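# THE WORST CASE OF MOST INFORMATIVE COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Most informative component analysis extends principal component analysis (PCA) by replacing linear prediction with conditional expectation. We determine how far its sequential version can fall behind PCA at the population level. Whenever the components exist, the first $d$ of them explain more than 42% of the variation explained by the first $d$ principal components, and 42% cannot be replaced by 43%. For every nonsingular covariance matrix and every $d$, we also find the largest possible unexplained variation, up to absolute constant factors. Apart from a correction for the first eigenvalue, it is the error of PCA plus $d$ times the power mean of order $0.732\ldots$ of the first $d$ eigenvalues. The unfavorable distributions depend on the number of components considered. They have smooth but rapidly oscillating densities, and the same moments as elliptical distributions.

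**Key words and phrases:** Dimension reduction, greedy approximation, most informative component, principal component analysis, projection pursuit, Riesz product.

## 1. Introduction

Principal components (PCs) are the linear combinations of a random vector $X$ from which $X$ is best predicted linearly. Jing, Lei, and Xia (2014, JLX hereafter) kept the linear combinations, which are easy to interpret, but allowed the prediction to be nonlinear. They gave two definitions of the resulting most informative components (MICs). In the first, $d$ components are chosen jointly, and they explain at least as much variation as $d$ PCs. In the second, each component is chosen to predict the residual left by its predecessors. JLX estimate and apply this sequential version, and it is the one studied here.

JLX showed that the sequential MICs of an elliptical distribution are its PCs. For any distribution, the first MIC does at least as well as the first PC. No comparison is given for the later components, and in their analysis of the Boston housing data the estimated MICs fall behind the PCs from the eleventh component on. The auto-associative models of Girard and Iovleff (2011) project the residual rather than $X$, and exhaust a $p$-dimensional vector in $p$ steps. The MICs need not do so.

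We ask how much of the comparison with PCA survives without ellipticity. For the explained variation, we find the best constant to two decimal places. For the unexplained variation, we find the worst case for each covariance matrix, up to absolute constant factors. One consequence is that $48p$ MICs may fail to explain 85% of the variation of $p$ standardized variables.

## 2. Variation Explained in the Worst Case

Let $X\in\mathbb R^p$, $p\ge2$, have mean zero and a nonsingular covariance matrix $\Sigma$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_p$ and orthonormal eigenvectors $\theta_1,\ldots,\theta_p$. Put $\lambda_j=0$ for $j>p$. For random vectors, write $\langle U,V\rangle=E(U^\top V)$ and $\|V\|_2^2=E\|V\|^2$.

Starting from $R_0=X$, the $d$th MIC $\beta_d^\top X$ maximizes $\|E(R_{d-1}|\beta^\top X)\|_2$ over unit vectors $\beta$. Set
$$R_d=R_{d-1}-E(R_{d-1}|\beta_d^\top X),\qquad c(d)=\|R_{d-1}\|_2^2-\|R_d\|_2^2 .$$
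We assume that the maximizers exist, which is automatic when $X$ has a positive density (see the Appendix). All results hold for every way of breaking ties. As in JLX, the proportions explained by $d$ MICs and by $d$ PCs are
$$C_N(d)=\frac{c(1)+\cdots+c(d)}{\operatorname{tr}\Sigma},\qquad C_L(d)=\frac{\lambda_1+\cdots+\lambda_d}{\operatorname{tr}\Sigma}.$$

Let $\mathcal E(\Sigma)$ be the class of vectors with mean zero, covariance $\Sigma$ and a positive $C^\infty$ density, whose moments of all orders equal those of some elliptical distribution. Our examples belong to this class.

Let $\tau\in(0,1)$ solve
$$\tau^{\tau/(1+\tau)}=1-\tau^2. \tag{2.1}$$
Equivalently, $-\log\tau=-(1+\tau)\tau^{-1}\log(1-\tau^2)$. The left side decreases and the right side increases, so the root is unique. It lies in $(0.4646,0.4647)$. Put
$$\sigma=\frac1{1+\tau}=0.682\ldots,\qquad \rho=\frac{1-\tau}{1+\tau}=0.365\ldots,\qquad q=\frac{1+\tau}2=0.732\ldots .$$
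Then $\rho=2\sigma-1$ and $\rho q=1-q$.

**Theorem 1.** (i) *For every $X$ as above and every $d\ge1$,*
$$C_N(d)\ge0.423\,C_L(d).$$
(ii) *For each $t>0$ there are $X_p\in\mathcal E(I_p)$ such that, as $p\to\infty$,*
$$C_N(\lceil tp\rceil)\to1-\{1+(\tau^{-2}-1)t\}^{-\rho}.$$
*For $t=1$ the limit is $1-\tau^{2\rho}<0.4291$, whereas $C_L(p)=1$.*

Thus the best constant in (i) lies between $0.423$ and $0.4291$.

The unexplained variation depends on the whole spectrum. Let $\mu_j=\min(\lambda_j,\lambda_2+\cdots+\lambda_p)$, so that $\mu_j=\lambda_j$ for $j\geq2$, and define
$$\Phi_d(\Sigma)=\sum_{j>d}\lambda_j+d^{-\rho}\Big(\sum_{j=2}^d\lambda_j^q\Big)^{1/q}+\mu_1\Big(1+\frac{d\mu_1}{\lambda_1}\Big)^{-\rho}. \tag{2.2}$$

**Theorem 2.** (i) *For every $X$ as above and every $d\geq1$,*
$$E\|R_d\|^2\le240\,\Phi_d(\Sigma).$$
(ii) *There is an absolute constant $c_0>0$ such that, for every $p\ge2$, every nonsingular $\Sigma$ and every integer $D\ge1$, some $X\in\mathcal E(\Sigma)$ satisfies*
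$$E\|R_d\|^2\ge c_0\,\Phi_d(\Sigma),\qquad d=1,\ldots,D.$$

The first term of (2.2) is the error of PCA. The other two are the cost of fitting nonlinear components one at a time. When $\lambda_1/\operatorname{tr}\Sigma$ is bounded away from one, their sum has the order of
$$d\,\Big(\frac1d\sum_{j\le d}\lambda_j^q\Big)^{1/q}.$$

## 3. Connection with Greedy Approximation

Call $\phi(\beta^\top X)$, with $\phi$ taking values in $\mathbb R^p$, a ridge function. The sequential MICs result from applying the pure greedy algorithm to the target $X$, with the normalized ridge functions as dictionary. Jones (1987) proved convergence of this algorithm for projection pursuit regression.

For targets in the convex hull of an arbitrary dictionary, DeVore and Temlyakov (1996) bounded the squared error by $d^{-1/3}$. Konyagin and Temlyakov (1999) improved the exponent, and Sil'nichenko (2004) obtained $O(d^{-\rho})$. His equation for the exponent is (2.1) after a change of variable. Livshits (2004) treated interpolation classes. Following Livshitz and Temlyakov (2003) and Livshits (2009), Klusowski and Siegel (2023) constructed, for each $\rho'>\rho$, an abstract dictionary with squared error at least of order $d^{-\rho'}$. The exponent $\rho$ is therefore due to these authors.

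Their results do not settle the comparison with PCA. For $\Sigma=I_p$, Sil'nichenko's theorem gives $E\|R_d\|^2=O(p^2d^{-\rho})$, which is informative only when $d$ exceeds about $p^{2.7}$. The two-norm bound of Temlyakov (2023) gives $p^{4/3}d^{-1/3}$, which is trivial at $d=p$. The lower bounds choose the dictionary and the target freely, whereas here one distribution determines both.

Our bounds for general $X$ use the fact that conditional expectation acts on each coordinate separately. They also use the following comparison of two residuals, an idea that goes back to Konyagin and Temlyakov (1999) and Sil'nichenko (2004). Write $\alpha_k=c(k)^{1/2}$.

**Lemma 1.** *For any orthogonal projection $Q$ of $\mathbb R^p$ and any $0\le l\le m\le n$,*
$$\|QR_m\|_2^2\le\alpha_{m+1}\sum_{m<k\le n}\alpha_k+\alpha_{n+1}\sum_{l<k\le m}\alpha_k+\langle R_n,QR_l\rangle .$$

## 4. Construction of the Unfavorable Distributions

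We first reduce the construction to a normal model with side information. Let $Y\sim N(0,\Sigma)$ and $y_j=\theta_j^\top Y$. Let $M_1,\ldots,M_I$ be random vectors, called *messages*, such that $Z=(Y,M_1,\ldots,M_I)$ is jointly normal with mean zero and each $(y_p,M_i)$ is nonsingular. Let $\mathcal F$ consist of the $\sigma$-fields generated by a single $\beta^\top Y$ or by a single pair $(y_p,M_i)$. A *run* is a sequence
$$S_0=Y,\qquad S_{n+1}=S_n-E(S_n|\mathcal G_n),$$
in which $\mathcal G_n$ maximizes the gain $\|E(S_n|\mathcal G)\|_2^2$ over $\mathcal G\in\mathcal F$.

**Proposition 1.** *For every such model, every $D$ and every $\delta>0$, there is an $X\in\mathcal E(\Sigma)$, defined jointly with $Z$, with the following property. For each choice of its first $D$ MICs, there is a run with $\|R_n-S_n\|_2<\delta$ for $n=0,\ldots,D$.*

Each message is written into the fine structure of one projection of $X$, in a direction close to $\theta_p$. The tool is the classical Riesz product (Zygmund (1959, Chap. V)). A message is spread over many weak frequencies, so that no projection reveals appreciably more than $\mathcal F$ allows.

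Next we need messages that make a run slow. Put
$$a_k=k^{-\sigma},\qquad b_n=\sum_{k\le n}a_k\sim\frac{n^{1-\sigma}}{1-\sigma},\qquad r_n=\sum_{k>n}a_k^2\sim\frac{n^{-\rho}}{\rho}.$$

**Lemma 2.** *There are absolute constants $m_0\geq1$ and $C$, and jointly normal $N(0,1)$ variables $U_k$, $k>m_0$, such that $V_n=\sum_{k>n}a_kU_k$ converges in $L^2$ and, for $n\ge m\ge m_0$,*

(a) *$\|V_n\|_2^2=r_n$;*

(b) *$\langle V_n,U_{n+1}\rangle=a_{n+1}$, and $|\langle V_n,U_k\rangle|<a_{n+1}$ for $k\ne n+1$;*

(c) *$|\langle V_m,V_n\rangle|\le(b_m+C)a_{n+1}$.*

**Remark 1.** The earlier lower bounds cited in Section 3 also prescribe power decay of the residuals, and they build the dictionary recursively. We write down its Gram matrix instead. This gives the exponent $\rho$ itself, which Theorem 2 needs, and the leading term $b_m$ in (c), which Theorem 1 needs.

## 5. Examples

**Example 1** (Two components). Let $\xi_1,\xi_2,\zeta_1,\zeta_2$ be independent $N(0,1)$ variables. Put $y_j=(\xi_j+\zeta_j)/\sqrt2$ for $j=1,2$, and let $y_3$ be an independent normal variable with small variance $v$. Use the single message $(\xi_1,\xi_2)$.

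The message gains $1+v$, more than any linear combination, so it is chosen first. It leaves $(\zeta_1,\zeta_2,0)^\top/\sqrt2$, and the next gain is only $1/4$. By Proposition 1, $C_N(2)/C_L(2)$ can be arbitrarily close to $5/8$.

This is the worst case for $d=2$. Scale any $X$ so that $\lambda_1+\lambda_2=1$, and let $Q$ project onto the span of $\theta_1,\theta_2$. Then $c(1)\ge1/2$ and, by (A.1) below,
$$1-c(1)\le\|QR_1\|_2^2=\langle R_1,QX\rangle\le\{2c(2)\}^{1/2}.$$
Hence $c(1)+c(2)\ge5/8$.

**Example 2** (The 85% rule). JLX mention the practice of retaining components until 85% of the variation is explained. For $t=48$, the limit in Theorem 1(ii) is $0.848\ldots$, so $48p$ MICs may not suffice when $p$ is large.

More generally, $\Phi_d(I_p)\asymp p(1+d/p)^{-\rho}$. For small $\varepsilon$, the number of MICs needed to guarantee $C_N(d)\ge1-\varepsilon$ when $\Sigma=I_p$ therefore has order $p\,\varepsilon^{-1/\rho}$, where $1/\rho=2.73\ldots$.

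**Example 3** (Decaying eigenvalues). Let $\lambda_j=j^{-1-a}$ with $a>0$, and let $2\le d\le p/2$. The error of PCA has order $d^{-a}$. By Theorem 2, with constants depending only on $a$,
$$\sup_{X:\,\mathrm{Var}(X)=\Sigma}E\|R_d\|^2\asymp\begin{cases}d^{-a},&a<\rho,\\ d^{-\rho}(\log d)^{1+\rho},&a=\rho,\\ d^{-\rho},&a>\rho.\end{cases}$$
The MICs are thus guaranteed to match the rate of PCA if and only if $a<\rho$.

## 6. Conclusion

Without ellipticity, the sequential MICs keep a fixed fraction of the variation explained by PCA, and the best such fraction is $0.42\ldots$. Their unexplained variation can be as large as (2.2), up to a constant factor, and no larger. Having the moments of an elliptical distribution improves neither statement.

These are population results, and they do not concern the jointly chosen MICs. The exact constant in Theorem 1 is not determined. We also do not know whether a single distribution attains (2.2) for all $d$, or what the worst case is under a fixed bound on the derivatives of the density.

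## Appendix: Proofs

**Proof of Lemma 1.** By the choice of $\beta_{n+1}$, every square integrable ridge function satisfies
$$|\langle R_n,\phi(\beta^\top X)\rangle|\le\alpha_{n+1}\|\phi(\beta^\top X)\|_2. \tag{A.1}$$
Each $Q(R_{k-1}-R_k)$ is a ridge function of norm at most $\alpha_k$. Apply (A.1) to the first two terms of
$$\|QR_m\|_2^2=\langle R_m,Q(R_m-R_n)\rangle+\langle R_n,Q(R_m-R_l)\rangle+\langle R_n,QR_l\rangle.\qquad\square$$

**Proof of Theorem 1(i).** Scale $X$ so that $\lambda_1+\cdots+\lambda_d=1$, and let $Q$ project onto the first $\min(d,p)$ eigenvectors. Since $Q$ commutes with conditional expectation, $\|QR_m\|_2^2\ge1-\sum_{k\le m}\alpha_k^2$. By (A.1),
$$\langle R_n,QX\rangle\le\alpha_{n+1}\sum_{j\le d}\lambda_j^{1/2}\le\alpha_{n+1}\sqrt d .$$
Put $u_k=\min(\alpha_1,\ldots,\alpha_k)$. If $u_d=0$, then $\alpha_{m+1}=0$ for some $m<d$. Lemma 1 with $l=0$ and $n=m$ then gives $\sum_{k\le d}\alpha_k^2\ge1$. So assume $u_d>0$.

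For $s\ge s'\ge u_d$, let $m$ and $n$ count the $k\le d$ with $u_k>s$ and with $u_k>s'$, respectively. Then $\alpha_{m+1}\le s$ and $\alpha_{n+1}\le s'$. Lemma 1 with $l=0$, together with $\alpha_k\le\alpha_k^2/u_k$, gives
$$1-s'\sqrt d\le\sum_{k\le d}\frac{\alpha_k^2}{u_k}\big\{(u_k+s')1(u_k>s)+s\,1(s'<u_k\le s)\big\}. \tag{A.2}$$

We take $s'=u_dv$ and $s=5s'/3$, and integrate over $v$ with a weight $g$. Writing $G(v)=\int_0^vg$, define successively
$$g(v)=\begin{cases}0.6(v^{-1}+v^{-3}),&1\le v\le5/3,\\ 0.6\,v^{-1}\{0.64-G(0.6v)\},&5/3<v\le5/2,\end{cases}$$
with $g=0$ elsewhere. On $[1,5/3]$ we have $G(v)=0.6\{\log v+(1-v^{-2})/2\}<1/2$, so $g\ge0$. With $\ell=\log(3/2)$, direct integration gives
$$\begin{aligned}I_0&=\int g(v)\,dv=0.6\{\log(5/3)+0.32\}+0.384\ell-0.36\Big(\frac{\ell^2+\ell}2-\frac5{36}\Big)=0.60161\ldots,\\ I_1&=\int vg(v)\,dv=1.21-0.9\ell=0.84508\ldots.\end{aligned}$$

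The integrated form of (A.2) is
$$I_0-I_1u_d\sqrt d\le\sum_{k\le d}\alpha_k^2\,\frac{L(x_k)}{x_k},\qquad x_k=\frac{u_k}{u_d}\geq 1,$$
where
$$L(x)=\int_0^{0.6x}(x+v)g(v)\,dv+\frac53\int_{0.6x}^xvg(v)\,dv.$$
Here $L(1)=0$ and, except at finitely many points,
$$L'(x)=G(0.6x)+0.36\,x\,g(0.6x)+\tfrac53x\,g(x).$$
This equals $1+x^{-2}$ on $(1,5/2)$. It is at most $0.5+0.36+x^{-2}$ on $(5/2,25/9)$, and at most $I_0+0.36\times0.64<1$ for $x>25/9$. Hence $L(x)\le x-1/x$ for $x\ge1$.

Since $\alpha_k^2/x_k^2\ge u_d^2$, we conclude that
$$\sum_{k\le d}\alpha_k^2\ge I_0-I_1u_d\sqrt d+du_d^2\ge I_0-I_1^2/4>0.423.\qquad\square$$

**Proof of Theorem 2(i).** The variance of $\theta_j^\top R_n$ is nonincreasing in $n$, and $\|R_1\|_2^2\le\lambda_2+\cdots+\lambda_p$. Thus $\|\theta_j^\top R_n\|_2^2\le\mu_j$ for $n\ge1$. Also, $\theta_j\theta_j^\top R_1$ is the difference of two ridge functions of norm at most $\lambda_j^{1/2}$. Bounding each coordinate by the Cauchy–Schwarz inequality or by (A.1), we get, for $n\geq1$,
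$$\langle R_n,R_1\rangle\le h(\alpha_{n+1}),\qquad h(s)=\sum_j\min(\mu_j,\,2s\lambda_j^{1/2}).$$

For $s>0$, let $m(s)=\min\{m\ge1:\alpha_{m+1}\le s\}$, which is finite because $\sum\alpha_k^2<\infty$. Put
$$z(s)=\sum_{k=2}^{m(s)}\alpha_k,\qquad F(s)=\int_0^sz(v)\,dv=\sum_{k\ge2}\alpha_k\min(s,\alpha_2,\ldots,\alpha_k).$$
The function $z$ is nonincreasing and vanishes for large $s$. Hence $F$ is concave and $sz(s)\le F(s)$.

Let $\kappa=\tau^\sigma$. By (2.1), $\kappa^{-\tau}=1/(1-\tau^2)$ and $\kappa=\tau/(1-\tau^2)$, so
$$\kappa^{-\tau}+\kappa=1/(1-\tau). \tag{A.3}$$
We use $\sum_{k>m}\alpha_k^2\le\|R_m\|_2^2$, and then Lemma 1 with $Q=I_p$, $l=1$, $m=m(s)$ and $n=m(\kappa s)$. This gives
$$F(s)\le sz(s)+\|R_{m(s)}\|_2^2\le sz(\kappa s)+\kappa sz(s)+h(s). \tag{A.4}$$

Multiply by $s^{\tau-2}$ and integrate over $(t,\infty)$, by parts on the left. With $J=\int_t^\infty z(s)s^{\tau-1}ds<\infty$,
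$$\frac{t^{\tau-1}F(t)+J}{1-\tau}\le(\kappa^{-\tau}+\kappa)J+\kappa^{-\tau}\int_{\kappa t}^tz(s)s^{\tau-1}ds+\int_t^\infty h(s)s^{\tau-2}ds.$$
The terms in $J$ cancel by (A.3). By concavity, the middle term on the right is at most
$$\kappa^{-1}t^{\tau-1}\{F(t)-F(\kappa t)\}\le(\kappa^{-1}-1)t^{\tau-1}F(t).$$
Since $\kappa^{-1}<1.7<1/(1-\tau)$, it follows that
$$F(t)\le H(t):=t^{1-\tau}\int_t^\infty h(s)s^{\tau-2}ds.$$
Also $h(t)\le H(t)$. Therefore (A.4) and the definition of $m(t)$ give
$$\|R_{m(t)}\|_2^2\le\kappa^{-1}F(t)+h(t)\le3H(t),\qquad\{m(t)-1\}t^2\le tz(t)\le H(t). \tag{A.5}$$

To estimate $H$, either bound the $j$th term of $h$ by $\mu_j$, or integrate it over all of $(0,\infty)$. Since $1/\{\tau(1-\tau)\}<5$,
$$H(t)\le5\sum_j\min\{\mu_j,\ \mu_j^\tau(4t^2\lambda_j)^{1-q}\}.$$
Write $\Phi=\Phi_d(\Sigma)$, take $t^2=100\Phi/d$, and note that $400^{1-q}<5$. The terms with $j>d$ add up to at most $\Phi$. Those with $2\le j\le d$ add up to at most $(400\Phi/d)^{1-q}(d^\rho\Phi)^q\le5\Phi$.

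For $j=1$, put $x=d\mu_1/\lambda_1$. If $x\le1$, the term is at most $\mu_1\le2\Phi$. If $x>1$, it is at most $(\mu_1x^{-\rho})^q(400\Phi)^{1-q}\le10\Phi$.

Hence $H(t)\le80\Phi<dt^2$. By (A.5), $m(t)\le d$ and $\|R_d\|_2^2\le240\Phi$. $\square$

**Existence of the MICs.** Let $X$ have a positive density $f$, and let $R=R(X)$ be square integrable. For an orthogonal matrix $O$ with first column $\beta$, put $f_1=\sqrt f\circ O$ and $f_2=(R\sqrt f)\circ O$. Both depend continuously on $O$ in $L^2(\mathbb R^p)$. Writing points as $(t,w)\in\mathbb R\times\mathbb R^{p-1}$,
$$\|E(R|\beta^\top X)\|_2^2=\int\frac{\|\int f_1f_2\,dw\|^2}{\int f_1^2\,dw}\,dt.$$
The integrand is at most $\int\|f_2\|^2dw$. Apply the generalized dominated convergence theorem along subsequences for which almost every $t$-section converges in $L^2$. It shows that the left side is continuous in $\beta$, so the maximum is attained. $\square$

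**Proof of Proposition 1.** *Step 1: the distribution.* Let $W$ be independent of $Z$ and elliptical with covariance $\Sigma$. Choose it to have a positive Schwartz density whose Fourier transform has compact support. To obtain such a density, square the Fourier transform of a smooth radial bump, normalize, convolve with a standard normal density, and apply a linear map. Let $f_\epsilon$ be the density of $\epsilon W$, where $0<\epsilon<1$.

Choose pairwise nonparallel unit vectors $\gamma_1,\ldots,\gamma_I$ within $\epsilon$ of $\theta_p$. To each coordinate $U$ of each message $M_i$, assign its own $\lceil\epsilon^{-3}\rceil$ indices $\nu$, so that the indices used are $1,\ldots,N$. For an index assigned to this coordinate, put
$$v_\nu=\tanh U,\qquad\xi_\nu=\Omega^{2^\nu-1}\gamma_i.$$
The number $\Omega$ will be large, depending on $\epsilon$ and the preceding choices. Given $Z$, let $X=X_\epsilon$ have density
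$$f_\epsilon(x-Y)\prod_{\nu=1}^N\{1+\epsilon v_\nu\cos(\xi_\nu^\top x)\}. \tag{A.6}$$

For large $\Omega$, every nontrivial combination $\sum k_\nu\xi_\nu$ with integers $|k_\nu|\le2$ lies outside the support of $\hat f_\epsilon$. Expanding the product gives three facts.

- The function (A.6) is a probability density, and remains one when factors are deleted.
- Polynomials have the same integrals under (A.6) as under $f_\epsilon(x-Y)$.
- Given $Z$, the variables $\cos(\xi_\nu^\top X)$ are uncorrelated, with means $\epsilon v_\nu/2$.

Thus $X$ has the moments of the elliptical vector $Y+\epsilon W$, and $\|X-Y\|_2\to0$ as $\epsilon\to0$. Its density is positive and smooth, so $(1+\epsilon^2)^{-1/2}X\in\mathcal E(\Sigma)$. This rescaling does not affect the limits below.

*Step 2: each message can be read.* Average $2\epsilon^{-1}\cos(\xi_\nu^\top X)$ over the indices assigned to $U$. The result is a function of $\gamma_i^\top X$ that estimates $\tanh U$ with mean squared error at most $4\epsilon$. Moreover, $\gamma_i^\top X\to y_p$ and $\beta^\top X\to\beta^\top Y$ in $L^2$.

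Bounded continuous functions are dense in $L^2$. Hence, for $\mathcal G\in\mathcal F$ and square integrable $S=S(Z)$, the vector $E(S|\mathcal G)$ is an $L^2$ limit of ridge functions of $X_\epsilon$. Consequently,
$$\liminf_{\epsilon\to0}\ \sup_\beta\|E(S|\beta^\top X)\|_2\ge\sup_{\mathcal G\in\mathcal F}\|E(S|\mathcal G)\|_2. \tag{A.7}$$

*Step 3: a projection reveals at most one message.* Fix a unit vector $\beta$. All estimates in this step are uniform in $\beta$. Let $\gamma_i$ be nearest to the line $\mathbb R\beta$, at distance $\Omega^{-t}$, where $0\le t\le\infty$. The other $\gamma$'s are at distance at least some $c\in(0,1]$ that does not depend on $\beta$ or $\Omega$.

Let $A$ be the set of indices assigned to $M_i$, and let $\delta_\nu$ be the distance of $\xi_\nu$ from the line. Put $\delta_0=1$. Then
$$\delta_\nu=\Omega^{2^\nu-1-t}\quad(\nu\in A),\qquad c\,\Omega^{2^{\nu'}-1}\le\delta_{\nu'}\le\Omega^{2^{\nu'}-1}\quad(0\le\nu'\le N,\ \nu'\notin A).$$
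The integers $2^\nu-2^{\nu'}$, $\nu\ne\nu'$, are distinct. So at most one $\nu\in A$ has $|2^\nu-2^{\nu'}-t|<1/2$ for some $\nu'\notin A$, including $\nu'=0$. Delete its factor from (A.6). This changes the density by at most $\epsilon$ in $L^1$.

Call a remaining index $\nu\ge1$ *visible* if $\delta_\nu<1$. For large $\Omega$, the visible indices belong to $A$ and have $\delta_\nu\le\Omega^{-1/2}$. The other $\delta_\nu$, in increasing order, start at $c\Omega^{1/2}$ or more and grow each time by at least that factor.

Expand the product in exponentials. A frequency $\xi$ that involves an invisible index is at distance at least $c\Omega^{1/2}/2$ from the line. The Fourier transform of $f_\epsilon(x-Y)e^{\mathrm i\xi^\top x}$ then vanishes on the line, so this term contributes nothing to the conditional density of $\beta^\top X$. We may therefore delete all invisible factors.

In each visible factor, replace $\xi_\nu$ by its projection onto the line. The expected $L^1$ change is at most $N2^N\Omega^{-1/2}E\|Y+\epsilon W\|$, which is below $\epsilon$ for large $\Omega$. The product now depends on $x$ only through $\beta^\top x$.

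Thus the conditional density of $\beta^\top X$ is within $2\epsilon$, in expected $L^1$ distance, of a function that depends on $Z$ only through $(\beta^\top Y,M_i)$. If no index is visible, that function depends only on $\beta^\top Y$. If some index is visible, then $\Omega^{-t}\le\Omega^{-1/2}$, so $\beta$ is within $2\epsilon$ of $\pm\theta_p$ for large $\Omega$.

*Step 4: passage to the limit.* Let $\epsilon\to0$ along a sequence, and let $P_\epsilon$ be conditional expectation given $\beta_\epsilon^\top X_\epsilon$, for any unit vectors $\beta_\epsilon$. Pass to a subsequence along which $\beta_\epsilon\to\beta$ and the same case of Step 3 occurs, with the same $i$. Let $\mathcal G_\epsilon$ be generated by $\beta_\epsilon^\top Y$ or by $(\beta_\epsilon^\top Y,M_i)$, according to the case. Define $\mathcal G$ in the same way from $\beta$. Then $\mathcal G\in\mathcal F$.

Let $V$ be a scalar linear function of $Z$ with $E(V|\mathcal G)=0$. By normality and nonsingularity, $\|E(V|\mathcal G_\epsilon)\|_2\to0$. If $|\phi|\le1$, Step 3 shows that $E\{\phi(\beta_\epsilon^\top X)|Z\}$ is within $2\epsilon$ in $L^1$ of a $\mathcal G_\epsilon$-measurable variable, which we may truncate to $[-1,1]$. Hence
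$$|E\{V\phi(\beta_\epsilon^\top X)\}|\le\|E(V|\mathcal G_\epsilon)\|_2+2\sqrt\epsilon\,\|V\|_2 .$$
So $P_\epsilon V\to0$ in $L^1$. Being bounded in $L^3$, it also tends to zero in $L^2$.

Now suppose that $R_n\to S_n$ in $L^2$, where $S_0,\ldots,S_n$ is a run. This holds for $n=0$, and every $S_n$ is linear in $Z$. Apply the above to the $(n+1)$th MIC, and put $T=E(S_n|\mathcal G)$. Then $P_\epsilon R_n-P_\epsilon T\to0$. By (A.7),
$$\|T\|_2\ge\liminf\|P_\epsilon T\|_2\ge\sup_{\mathcal G'\in\mathcal F}\|E(S_n|\mathcal G')\|_2\ge\|T\|_2.$$
Thus $\mathcal G$ is a maximizer, and $\|T-P_\epsilon T\|_2^2=\|T\|_2^2-\|P_\epsilon T\|_2^2\to0$. It follows that $R_{n+1}\to S_n-T$, which continues the run.

Every sequence $\epsilon\to0$, with any choices of MICs, therefore has a subsequence along which $R_0,\ldots,R_D$ converge to a run. The assertion follows for all sufficiently small $\epsilon$. $\square$

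**Proof of Lemma 2.** Put $w_j=1-a_{j+1}/a_j\le\sigma/j$ and
$$\Delta(j,n)=\min\{w_j(b_n-b_j),\ a_{n+1}\},\qquad1\le j\le n.$$
Define a symmetric matrix, indexed by the integers above $m_0$, by
$$\Gamma_{jj}=1,\qquad\Gamma_{jk}=\Big(1-\frac1j\Big)\frac{\Delta(j,k)-\Delta(j,k-1)}{a_k}\quad(j<k).$$
The increment of a minimum lies between the increments of its two arguments, so
$$-w_k\le\Gamma_{jk}<w_j\qquad(j<k). \tag{A.8}$$

*Step 1: comparison with an integral operator.* Uniformly in $n\ge j$,
$$\frac{w_j(b_n-b_j)}{a_{n+1}}=\psi(j/n)\{1+O(1/j)\},\qquad\psi(x)=\frac{1-x^{1-\sigma}}{\tau x}. \tag{A.9}$$
The function $\psi$ has a negative derivative on $(0,1]$, and $\psi(\tau)=1$ by (2.1). Hence, for some constant $C_1$ and all large $j$,
$$\Gamma_{jk}=\begin{cases}(1-1/j)w_j,&j<k<j/\tau-C_1,\\-(1-1/j)w_k,&k>j/\tau+C_1.\end{cases}$$

Let $K(x,y)$ be the symmetric kernel on $(0,\infty)^2$ that equals $\sigma/x$ for $x<y<x/\tau$ and $-\sigma/y$ for $y>x/\tau$. On the square $[j,j+1)\times[k,k+1)$, $j\le k$, it differs from $\Gamma_{jk}-1(j=k)$ by $O(1/(jk))$. For each $j$ there is a bounded number of exceptional $k$, at which the difference is $O(1/j)$.

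Identify sequences with step functions. The squares of these errors sum to $O(1/m_0)$. Therefore the quadratic forms of $\Gamma$ and $\mathrm{Id}+K$ differ by $O(m_0^{-1/2})$ on unit vectors.

*Step 2: positivity.* Let $\ell=\log(1/\tau)<0.77$. The unitary map $\phi(x)\mapsto e^{v/2}\phi(e^v)$ turns $K$ into convolution with
$$\sigma e^{|v|/2}1(|v|<\ell)-\sigma e^{-|v|/2}1(|v|>\ell).$$
Thus the Fourier multiplier $\Lambda$ of $\mathrm{Id}+K$ satisfies
$$(\omega^2+\tfrac14)\Lambda(\omega)=\omega^2+\tfrac14-\sigma+\tau^{-1/2}\{\rho\cos(\omega\ell)+2\omega\sin(\omega\ell)\}.$$
Here $\sigma<0.69$, $0.53<\rho\tau^{-1/2}<0.54$ and $\tau^{-1/2}<1.5$.

For $|\omega|\le\pi/\ell$, the sine term is nonnegative and $\cos(\omega\ell)\ge1-0.3\omega^2$, so the right side exceeds $0.09+0.8\omega^2$. For $|\omega|>\pi/\ell>4$, it exceeds $\omega^2-3|\omega|-1>0$. Since $\Lambda$ is continuous and tends to one at infinity, it lies between two positive constants.

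For large $m_0$, therefore, $\Gamma$ is a bounded positive definite operator. Let $(U_k)$ be a centered normal sequence with covariance $\Gamma$. The series $V_n$ converges because $\sum a_k^2<\infty$.

*Step 3: proof of (a) and (b).* Since $\Delta(j,n)\to0$ as $n\to\infty$, telescoping gives
$$\langle V_n,U_j\rangle=-(1-1/j)\Delta(j,n)\in(-a_{n+1},0],\qquad m_0<j\le n. \tag{A.10}$$
In particular, $\langle V_k,U_k\rangle=0$. This proves (a) and $\langle V_n,U_{n+1}\rangle=a_{n+1}$. For $k>n+1$,
$$\langle V_n,U_k\rangle=a_k+\sum_{n<j<k}a_j\Gamma_{jk}.$$
By (A.8), this is less than $a_k+\sum_{n<j<k}(a_j-a_{j+1})=a_{n+1}$. It is at least $a_k-\sigma a_{n+1}>-a_{n+1}$. This proves (b).

*Step 4: proof of (c).* By (2.1), $\tau^{1-\sigma}=1-\tau^2$, $\tau^{-\sigma}=(1-\tau^2)/\tau$ and $\tau^{-\rho}=(1-\tau^2)^2/\tau$. Hence
$$\int_0^1x^{-\sigma}\min\{\psi(x),1\}\,dx=\frac{\tau^{1-\sigma}}{1-\sigma}+\frac1\tau\Big(\frac{\tau^{-\sigma}-1}\sigma-\frac{\tau^{-\rho}-1}\rho\Big)=\frac1\rho.$$
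The integrand is decreasing, and $\sum a_j/j<\infty$. So (A.9) gives
$$\frac1{a_{n+1}}\sum_{j\le n}\Big(1-\frac1j\Big)a_j\Delta(j,n)=\frac{n^{1-\sigma}}\rho+O(1)=\frac{r_n}{a_{n+1}}+O(1).$$
Together with (A.10), this yields
$$\begin{aligned}\langle V_m,V_n\rangle&=r_n-\sum_{m<j\le n}\Big(1-\frac1j\Big)a_j\Delta(j,n)\\&=\sum_{j\le m}\Big(1-\frac1j\Big)a_j\Delta(j,n)+O(a_{n+1}).\end{aligned}$$
The last sum lies in $[0,b_ma_{n+1}]$, which proves (c). $\square$

In the remaining proofs, $(U_{j,k},V_{j,n})$, $j=1,\ldots,p-1$, are independent copies of the variables in Lemma 2, and $y_p$ is independent of all other variables. Coordinates refer to the basis $\theta_1,\ldots,\theta_p$. We use
$$\frac{(b_m+C)^2}{r_m}\sim\frac{\rho\,m}{(1-\sigma)^2}=(\tau^{-2}-1)m. \tag{A.11}$$

**Proof of Theorem 1(ii).** Let $p$ be large and $D=\lceil tp\rceil$. Let $m$ be the largest integer with $(b_m+C)^2<(p-1)r_m$. By (A.11), $m\sim p/(\tau^{-2}-1)$. Put $y_j=V_{j,m}/\sqrt{r_m}$ for $j<p$, and take the messages
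$$M_k=(U_{1,k},\ldots,U_{p-1,k}),\qquad m<k\le m+D.$$

At the first step, every linear combination gains $1$, whereas $M_k$ gains $1+(p-1)\langle V_m,U_k\rangle^2/r_m$. By Lemma 2(b), $M_{m+1}$ is chosen.

Suppose that the residual is $(V_{1,n},\ldots,V_{p-1,n},0)/\sqrt{r_m}$, with $m<n<m+D$. By (b), the unique best message is $M_{n+1}$, with gain $(p-1)a_{n+1}^2/r_m$. By (c), a linear combination gains at most
$$\frac{\langle V_m,V_n\rangle^2}{r_m^2}\le\frac{(b_m+C)^2a_{n+1}^2}{r_m^2}<\frac{(p-1)a_{n+1}^2}{r_m}.$$
So the next residual has the same form, with $n+1$ in place of $n$. The run is therefore unique, and
$$\frac{\|S_D\|_2^2}p=\frac{p-1}p\,\frac{r_{m+D}}{r_m}\to\{1+(\tau^{-2}-1)t\}^{-\rho}.$$
Apply Proposition 1 with $\delta=1$. $\square$

**Proof of Theorem 2(ii).** By (A.11), there is an absolute constant $\eta_0\in(0,1/4]$ with the following property. For each $\eta\in(0,\eta_0]$, some integer $m\ge m_0$ has $\eta(b_m+C)^2<r_m$ and $m\asymp1/\eta$, with absolute constants. For $j<p$, put $\eta_j=\eta_0\mu_j/\lambda_j$, and let $m_j$ be the corresponding integer. With further independent $N(0,1)$ variables $\zeta_j$, set
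$$y_j=\{\lambda_j(1-\eta_j)\}^{1/2}\zeta_j+e_jV_{j,m_j},\qquad e_j^2=\lambda_j\eta_j/r_{m_j}.$$
The messages are $\zeta=(\zeta_1,\ldots,\zeta_{p-1})$ and each single variable $U_{j,k}$, $m_j<k\le m_j+D$.

At the first step, $\zeta$ leaves the variation
$$\sum_{j<p}\lambda_j\eta_j\le2\eta_0(\lambda_2+\cdots+\lambda_p).$$
A linear combination leaves at least $\lambda_2+\cdots+\lambda_p$. Any other message leaves at least $\sum_{j<p}\lambda_j(1-\eta_j)$. Hence $\zeta$ is chosen.

Suppose that the residual has coordinates $e_jV_{j,m_j+n_j}$ for $j<p$, and last coordinate zero. This holds after the first step, with all $n_j=0$. The message $\zeta$ now gains nothing. By Lemma 2(b), the unique best message from the $j$th copy is $U_{j,m_j+n_j+1}$, with gain $g_j=e_j^2a_{m_j+n_j+1}^2$.

A standardized linear combination has the form $\sum_jt_jy_j/\sqrt{\lambda_j}$, with $\sum t_j^2=1$. By Lemma 2(c), its gain is
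$$\sum_{j<p}t_j^2\,\frac{e_j^4}{\lambda_j}\langle V_{m_j},V_{m_j+n_j}\rangle^2\le\sum_{j<p}t_j^2\,\frac{\eta_j(b_{m_j}+C)^2}{r_{m_j}}\,g_j<\max_jg_j.$$
Thus every later step increases exactly one $n_j$ by one. After $d\le D$ steps of any run, $\sum_{j<p}n_j=d-1$ and, for an absolute constant $c_1>0$,
$$\|S_d\|_2^2=\sum_{j<p}\lambda_j\eta_j\frac{r_{m_j+n_j}}{r_{m_j}}\ge c_1\Psi,\qquad\Psi=\sum_{j<p}\mu_j\Big(1+\frac{n_j\mu_j}{\lambda_j}\Big)^{-\rho}.$$

It remains to compare $\Psi$ with the three terms of (2.2). The third term is at most $\Psi$, because $n_1\le d$. At most $d-1$ of the $n_j$ are nonzero and the $\mu_j$ are nonincreasing, so
$$\Psi\ge\sum_{d\le j<p}\mu_j\ge\sum_{j>d}\lambda_j.$$
For the second term, put $n_p=d$. Since $\lambda_p\le\mu_1\le\lambda_1$, we have $\lambda_p(1+n_p)^{-\rho}\le\Psi$. Hölder's inequality, with sums over $2\le j\le\min(d,p)$, gives
$$\sum\lambda_j^q\le\Big\{\sum\lambda_j(1+n_j)^{-\rho}\Big\}^q\Big\{\sum(1+n_j)\Big\}^{1-q}\le(2\Psi)^q(3d)^{1-q}.$$
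The second term is therefore at most $2\cdot3^\rho\Psi\le3\Psi$.

Hence $\|S_d\|_2^2\ge c_1\Phi_d(\Sigma)/5$ for every run and every $d\le D$. Proposition 1, with $\delta$ small enough, gives the result with $c_0=c_1/10$. $\square$

## References

DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.* **5**, 173-187.

Girard, S. and Iovleff, S. (2011). Auto-associative models, nonlinear principal component analysis, manifolds and projection pursuit. arXiv:1103.6119.

Jing, Y., Lei, H. and Xia, Y. (2014). Most informative component analysis. *Statist. Sinica* **24**, 1195-1214.

Jones, L. K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.* **15**, 880-882.

Klusowski, J. M. and Siegel, J. W. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

Konyagin, S. V. and Temlyakov, V. N. (1999). Rate of convergence of pure greedy algorithm. *East J. Approx.* **5**, 493-499.

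Livshits, E. D. (2004). Rate of convergence of pure greedy algorithms. *Math. Notes* **76**, 497-510.

Livshits, E. D. (2009). Lower bounds for the rate of convergence of greedy algorithms. *Izv. Math.* **73**, 1197-1215.

Livshitz, E. D. and Temlyakov, V. N. (2003). Two lower estimates in greedy approximation. *Constr. Approx.* **19**, 509-523.

Sil'nichenko, A. V. (2004). Rate of convergence of greedy algorithms. *Math. Notes* **76**, 582-586.

Temlyakov, V. N. (2023). On the rate of convergence of greedy algorithms. arXiv:2304.06423.

Zygmund, A. (1959). *Trigonometric Series*, Vol. I, 2nd edition. Cambridge University Press, Cambridge.
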